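# Exact sampling of independent random vectors conditioned on their sum, in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ independent random vectors in $\{0,\ldots,\Delta\}^d$, each with its own distribution, and condition on their sum. The case $d=\Delta=1$ is the conditional Bernoulli distribution. Dynamic programming samples from the conditional law in order $N^{d+1}$ operations. We give an exact sampler with expected cost $(2d\Delta)^{O(d^2)}N$, for all distributions and every attainable sum. Its set-up is also linear in $N$, unless some probabilities are stretched-exponentially small. The probability of the conditioning event can be estimated without bias, and with bounded relative variance, at the same cost. Under the exponential time hypothesis, computing that probability exactly requires an exponent that grows with $d$. The proof rests on a local limit estimate that needs no non-degeneracy or aperiodicity assumption.

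## 1 Sampling independent vectors given their sum

### 1.1 Problem statement

Let $X_1,\ldots,X_N$ be independent, with $X_n$ following a law $\mu_n$ on $\{0,\ldots,\Delta\}^d$. Write $\mu$ for the product law, $S=\sum_nX_n$, and $Z=\mathbb P(S=b)$ for a given $b\in\{0,\ldots,N\Delta\}^d$. When $Z>0$, denote by $\mathrm{CS}(\mu,b)$ the law of $(X_1,\ldots,X_N)$ given $S=b$. The tasks are to sample from $\mathrm{CS}(\mu,b)$ and to estimate $Z$.

For $d=\Delta=1$, the classical exact method costs order $N^2$ (Chen et al., 1994). Heng et al. (2020) showed that a Markov chain based on swaps gives approximate samples in order $N\log N$ operations. They assume that $b$ is proportional to $N$ and that enough of the odds lie in a fixed interval. Repeated sampling and likelihood evaluation of this kind arise in inference for agent-based models (Ju et al., 2021).

Many applications involve several sums at once.

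- Conditional tests in logistic regression fix $\sum_n a_nx_n$, where $x_n$ is a binary response and $a_n$ a vector of integer covariates (Hirji et al., 1987).
- Aggregated data on heterogeneous individuals fix the number of individuals in each of $d$ categories.
- A weighted binary $d\times N$ table with prescribed margins has independent columns, conditioned on their sum.

This article shows that, for fixed $d$ and $\Delta$, all of these distributions can be sampled exactly in order $N$ operations per draw. Nothing is assumed about the laws or about $b$.

Costs are counted in operations on real numbers: arithmetic, comparisons, exponentials, logarithms, uniform draws, and rounding of numbers whose size is polynomial in $N$ and $(2d\Delta)^d$. Constants implied by $O(\cdot)$ are universal, and $|\cdot|$ is the Euclidean norm on vectors.

### 1.2 Approach and related works

The table of partial-sum probabilities has order $N^{d+1}$ entries. Fast convolution reduces the cost to $N^d$ up to logarithms; see Tarlow et al. (2012) for $d=1$. Rejection after exponential tilting costs order $N^{1+d/2}$ when a Gaussian local limit theorem applies. Faster exact methods are available for identically distributed variables and for various combinatorial families (Devroye, 2012; Bassino and Sportiello, 2015; Arratia and DeSalvo, 2016).

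Markov chains for general linear constraints go back to Diaconis and Sturmfels (1998). Polynomial guarantees are known for special systems of constraints, even with $d$ growing (Jerrum et al., 2004; Fu et al., 2026). For the general problem above, we know of no published bound whose exponent of $N$ is independent of $d$.

Our sampler has two stages. Values that occur often generate a lattice, and dynamic programming enforces the constraint modulo that lattice. At most $d$ binomial variables then complete the sum. The main work is to show that this completion succeeds with probability bounded away from zero.

Several ingredients have precedents.

- The first stage is a probabilistic form of the group relaxation of Gomory (1965).
- The second combines probabilistic divide-and-conquer (Arratia and DeSalvo, 2016) with the extraction of Bernoulli parts (Davis and McDonald, 1995).
- The analysis uses the Steinitz lemma as in Eisenbrand and Weismantel (2020), and an exchange between two configurations as in Jerrum and Sinclair (1989).
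- Gaussian approximations of lattice probabilities under regularity conditions are developed by Barvinok and Hartigan (2010). Decompositions into a Gaussian and a sparse part appear in Daskalakis et al. (2015). The latter hold in total variation, whereas conditioning requires relative accuracy on events of arbitrarily small probability.

## 2 Exact sampling via rejection

### 2.1 General strategy

A *trial with constant $M$* is a procedure that returns each configuration $x$ with sum $b$ with probability $\mu(x)/M$, and otherwise fails. It succeeds with probability $Z/M$. The first success among independent trials has law $\mathrm{CS}(\mu,b)$, and $M$ times the frequency of successes is unbiased for $Z$. We therefore want a trial of linear cost for which $M$ is known and $M/Z$ is bounded.

Throughout, set
$$\mathcal A=\{-\Delta,\ldots,\Delta\}^d,\qquad G=(100d\Delta)^d,$$
and let $\beta\ge2$ be such that all nonzero probabilities $\mu_n(a)$ are at least $e^{-\beta}$.

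For $\theta\in\mathbb R^d$, the tilted laws are $\mu_n^\theta(a)\propto\mu_n(a)e^{\theta\cdot a}$. Tilting preserves $\mathrm{CS}(\mu,b)$ and divides $Z$ by the computable factor $\mathbb E e^{\theta\cdot(S-b)}$.

**Proposition 2.1.** *A deterministic procedure either finds $\theta$ with $|\mathbb E_\theta S-b|\le G$ or correctly reports that $Z=0$. It costs $G^{O(1)}N$ if $\beta\le N^{1/(4G)}$, and $G^{O(1)}N\log\beta$ in every case.*

The proof is in Appendix A. After tilting, we translate each variable so that one of its most likely values is $0$, and translate $b$ accordingly. We call the resulting instance *normalized*, and keep the same notation for it. It satisfies
$$|\mathbb ES-b|\le G,\qquad \mu_n(0)=\max_a\mu_n(a)\ge 1/G. \tag{1}$$
The values of $X_n$, and their pairwise differences, lie in $\mathcal A$.

### 2.2 Completing a sum with coins

A variable that can equal both $0$ and $v$ can be represented so that, with some probability, it is a fair coin on $\{0,v\}$. Suppose we leave such coins untossed for linearly independent vectors $v_1,\ldots,v_r$, and draw everything else. At most one list of head counts then produces the required sum, and its probability is explicit.

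**Proposition 2.2.** *Let $\nu_n$ be at most $N$ laws on $\mathcal A$, and let $v_1,\ldots,v_r\in\mathcal A$ be linearly independent. Put*
$$\ell_j=\frac1{4d}\sum_n\min\{\nu_n(0),\nu_n(v_j)\}.$$
*For any target sum, there is a trial for $\bigotimes_n\nu_n$ with constant*
$$h\le 2^r\prod_{j=1}^r(1+\ell_j)^{-1/2}.$$
*Computing $h$ and running the trial cost $G^{O(1)}N$.*

The construction is in Appendix B.1. In regular cases one can take $r=d$ with every $\ell_j$ of order $N$. Then $h$ and $Z$ are both of order $N^{-d/2}$, and sampling takes linear time.

### 2.3 Shortcomings

In general, $Z$ can be far smaller than $h$. Let half of the variables be uniform on $\{0,2\}$, and let the others be Bernoulli$(p)$ with $p\ll1/N$. Take $b$ odd and next to the mean. The sum can only be reached if one of the Bernoulli variables equals one, so the trial succeeds with probability of order $Np$. That variable can be any of $N/2$ candidates.

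The difficulty also occurs without small probabilities. Take $\Delta-1$ fair variables on $\{0,1\}$, many fair variables on $\{0,\Delta\}$, and $b$ divisible by $\Delta$. All variables in the first group must vanish, which has probability $2^{1-\Delta}$.

In higher dimension these congruence effects interact with directions whose variances range from almost zero to order $N$. We next isolate a single event that accounts for all of them.

## 3 Proposed analysis

### 3.1 Frequent and rare values

Consider a normalized instance. The *intensity* of $a\in\mathcal A\setminus\{0\}$ is
$$\lambda(a)=\sum_n\mu_n(a).$$
Set $T=G^{150}$. Call $a$ *frequent* if $\lambda(a)\ge T$, and let $\mathcal L$ be the subgroup of $\mathbb Z^d$ generated by the frequent values.

Choose a basis $v_1,\ldots,v_d$ greedily: $v_j$ is an element of $\mathcal A$ of largest intensity outside the span of its predecessors. Write $\lambda_j=\lambda(v_j)$, and let $r$ be the number of frequent basis vectors. Then $v_1,\ldots,v_r$ and $\mathcal L$ span the same linear space. Define
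$$\Lambda=(\lambda_1\cdots\lambda_r)^{1/2},\qquad \mathcal E=\{S-b\in\mathcal L\},\qquad K=\#\{n:X_n\notin\mathcal L\},$$
with $\Lambda=1$ if $r=0$.

**Proposition 3.1.** *Every normalized instance satisfies*
$$Z\ge T^{-d}\,\mathbb P(\mathcal E)/\Lambda, \tag{2}$$
*and, with $K_0=10GT$,*
$$\mathbb P(\mathcal E,\,K\ge k)\le e^{-k/4}\,\mathbb P(\mathcal E)\qquad\text{for all }k\ge K_0. \tag{3}$$

The sampler below also gives $Z\le T^{3d}\mathbb P(\mathcal E)/\Lambda$. Thus (2) is a local limit estimate that is sharp up to a factor depending only on $d$ and $\Delta$. Inequality (3) says that, however unlikely $\mathcal E$ is, it is typically realized with a bounded number of rare values.

The proof is in Appendix C. An exchange of coordinates shows that conditioning on $\mathcal E$ leaves the statistics of the rarest values concentrated. Once those values are fixed, a second tilt recenters the other variables while changing their laws very little. Fourier inversion then applies.

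### 3.2 Sampler and cost

The *pattern* of a configuration relative to a lattice records the positions and values of its coordinates outside the lattice. The other coordinates are called *free*. Given the pattern, the free variables are independent, and each is conditioned to lie in the lattice.

The $\mathcal L$-pattern determines both $K$ and whether $\mathcal E$ occurs. Appendix B.2 shows how to compute $Z_k=\mathbb P(\mathcal E,K=k)$, and how to sample the pattern given this event, for a cost of $(G(k+1))^{O(d)}N$. Set
$$Z_*=\sum_{k\le K_0}Z_k,\qquad M=T^{3d}Z_*/\Lambda,\qquad g_k=K_0^{-1}(1-1/K_0)^k.$$
One trial consists of the following steps.

1. Draw $k\ge0$ with probability $g_k$. Fail if $k>N$ or $Z_k=0$.
2. Draw the $\mathcal L$-pattern $\omega$, conditionally on $\mathcal E$ and $K=k$.
3. Compute the constant $h(\omega)$ of Proposition 2.2 for the free variables and $v_1,\ldots,v_r$. Continue with probability $Z_kh(\omega)/(Mg_k)$, and fail otherwise.
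4. Run the trial of Proposition 2.2 on the free variables, with the target that makes the total sum equal to $b$.

By (3), the ratio in Step 3 never exceeds one. By (2), the trial succeeds with probability at least $T^{-4d}$. This leads to the main result.

**Theorem 1.** *There is a universal constant $c$ such that the following hold for all $N,d,\Delta$, all laws $\mu_n$ on $\{0,\ldots,\Delta\}^d$ and all $b$, with $C=(2d\Delta)^{cd^2}$.*

1. *A deterministic set-up decides whether $Z>0$ and returns a number between $Z$ and $CZ$. It costs at most $CN$ if $\beta\le N^{1/(4G)}$, and at most $CN\log\beta$ in every case.*
2. *If $Z>0$, independent exact samples from $\mathrm{CS}(\mu,b)$ can then be drawn for an expected cost of at most $CN$ each.*
3. *For every $\epsilon\in(0,1]$, a nonnegative unbiased estimator of $Z$ with variance at most $\epsilon^2Z^2$ can then be obtained for an expected cost of at most $CN/\epsilon^2$.*

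The proof is in Appendix D.1. For fixed $d$ and $\Delta$, the whole procedure is linear in $N$ whenever the nonzero probabilities are at least $\exp(-N^{o(1)})$.

Classical exact samplers compute $Z$ along the way. The next result indicates that an algorithm as fast as ours has to avoid doing so.

**Proposition 3.2.** *Assume the exponential time hypothesis. There is no computable $f$ for which a Turing machine computes $Z$ exactly, on rational inputs of bit length $m$, in time $f(d)\,m^{o(d/\log d)}$. This holds even if $\Delta=1$ and each variable takes only two values.*

The reduction is in Appendix D.2.

## 4 Discussion

The dependence on $d$ and $\Delta$ in Theorem 1 has the same form as in the algorithm of Eisenbrand and Weismantel (2020) for integer programs with bounded variables. Binary integer programming is a limiting case of our problem. Indeed, given an integer objective $\sum_nu_nx_n$, assign odds $2^{(N+1)u_n}$ to $x_n$. A sample conditioned on $\sum_na_nx_n=b$ is then optimal with probability at least $2/3$. Lowering the exponent $d^2$ for sampling would therefore lower it for optimization.

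The constants were chosen to keep the proofs short, and they are far too large for direct use. For moderate $N$, no value is frequent and the sampler amounts to dynamic programming. We have not analyzed bit complexity. Finding practical thresholds remains open, as does the extension to inequality constraints on the sum.

## A Exponential tilting

### A.1 Change of the laws and change of the mean

The following proximity bound is in the spirit of Cook et al. (1986).

**Lemma A.1.** *Let each law $\nu_n$ be supported in an integer translate of $\{0,\ldots,\Delta\}^d$. Let $V$ be a subspace spanned by elements of $\mathcal A$, and let $\theta\in V^\perp$. Denote by $u$ the change in the mean of the sum when all the laws are tilted by $\theta$, and put*
$$c_n(a,a')=\big[\nu_n^\theta(a)\nu_n(a')-\nu_n^\theta(a')\nu_n(a)\big]_+ .$$
*Then $u=\sum_{n,a,a'}c_n(a,a')(a-a')$, and*
$$\sum_n\|\nu_n^\theta-\nu_n\|_{\rm TV}\le\sum_{n,a,a'}c_n(a,a')\le G\operatorname{dist}(u,V).$$

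*Proof.* We have $\nu_n^\theta(a)-\nu_n(a)=\sum_{a'}\{c_n(a,a')-c_n(a',a)\}$. This gives the formula for $u$ and the first inequality.

If $c_n(a,a')>0$, then $a-a'\in\mathcal A$ and $\theta\cdot(a-a')>0$. The polyhedron
$$\{\xi\in V^\perp:\ \xi\cdot w\ge1\text{ for all }w\in\mathcal A\text{ with }\theta\cdot w>0\}$$
contains a multiple of $\theta$. Its defining coefficients are integers of modulus at most $\Delta$. By Cramer's rule on a minimal face, it contains a point $\xi$ with $|\xi|\le\sqrt d\,(d\Delta)^d\le G$. Hence $\sum c_n(a,a')\le\xi\cdot u\le G\operatorname{dist}(u,V)$. ∎

### A.2 Proof of Proposition 2.1

Write $m(\theta)=\mathbb E_\theta S$. Assume $Z>0$. If the procedure below ends without a suitable tilt, it can thus report that $Z=0$.

*A subroutine.* Let $\eta\ge1$, and let $y$ be within $\eta$ of the convex hull of the support of $S$. The convex function
$$f(\theta)=\log\mathbb Ee^{\theta\cdot(S-y)}+2\eta|\theta|$$
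satisfies $f(0)=0$ and $f(\theta)\ge\eta|\theta|-N\beta$. Its minimum is therefore attained in the ball of radius $N\beta$.

The Hessian of the first term has norm at most $\kappa=Nd\Delta^2$. If $|m(\theta)-y|>3\eta$, a step of length $1/\kappa$ in the direction $y-m(\theta)$ lowers $f$ by more than $1/(2\kappa)$. So minimizing $f$ to accuracy $1/(2\kappa)$ gives $|m(\theta)-y|\le3\eta$.

In our uses, $\eta$ and $|y|$ are at most $(GN)^{O(1)}$. The ellipsoid method, or bisection if $d=1$, then needs $O(d^2\log(GN\beta))$ evaluations of $f$ and of a subgradient.

With $y=b$ and $\eta=1$, the cost is $G^{O(1)}N\log(GN\beta)$. This proves the proposition if $N<G^{24G}$ or $\beta>N^{1/(4G)}$. It also shows that some $\theta^*$ satisfies $|m(\theta^*)-b|\le3$.

*Rounding.* In the remaining case, put $\varepsilon=N^{-1/(4G)}$, so that $\varepsilon\le G^{-6}$ and $\beta\le1/\varepsilon$. Round all finite log-probabilities down to multiples of $\varepsilon$, and renormalize. This leaves at most $(\beta/\varepsilon+3)^G\le N^{3/4}$ distinct laws, whose multiplicities are counted in one pass. For the rounded laws, the subroutine applies with $\beta+1$ in place of $\beta$ and costs $G^{O(1)}N^{3/4}\log N$. Let $\tilde m$ be their mean function.

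Apply Lemma A.1, with $V=\{0\}$, to the passage from a tilt $\theta$ to a tilt $\theta'$. The coefficients are
$$\mu_n^{\theta'}(a)\,\mu_n^\theta(a')\,\big[1-e^{-(\theta'-\theta)\cdot(a-a')}\big]_+,$$
and rounding changes each by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. With $u=m(\theta')-m(\theta)$ and $\tilde u=\tilde m(\theta')-\tilde m(\theta)$, it follows that
$$|u-\tilde u|\le\gamma\min(|u|,|\tilde u|),\qquad\gamma=3\varepsilon G^2. \tag{4}$$

*Refinement.* Given $\theta$, compute $\rho=|m(\theta)-b|$ and $y=\tilde m(\theta)+b-m(\theta)$. By (4),
$$|\tilde m(\theta^*)-y|\le\gamma(\rho+3)+3\le\eta:=\gamma\rho+4.$$
The subroutine for the rounded laws thus returns $\theta'$ with $|\tilde m(\theta')-y|\le3\eta$. Using (4) again,
$$|m(\theta')-b|\le\gamma(\rho+3\eta)+3\eta\le5\gamma\rho+16\le\sqrt\varepsilon\,\rho+16.$$
The error at $\theta=0$ is at most $GN$, so after $9G$ rounds it is at most $G$. Each round costs $G^{O(1)}N$. ∎

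## B The two stages of the sampler

### B.1 Proof of Proposition 2.2

Put $p_{nj}=\min\{\nu_n(0),\nu_n(v_j)\}/d$. Give each variable an independent label $U_n$. It is "coin $j$" with probability $p_{nj}$, and it is the value $a$ with probability
$$\nu_n(a)-\tfrac12\sum_jp_{nj}\mathbf 1(a\in\{0,v_j\})\ \ge0.$$
Replacing each coin $j$ by a uniform element of $\{0,v_j\}$ gives back the law $\bigotimes_n\nu_n$.

Let $n_j$ be the number of coins $j$, so that $\mathbb En_j=4\ell_j$. Let $q(U)$ be the probability of hitting the target given the labels. By linear independence, $q(U)$ is either zero or $\prod_j\binom{n_j}{k_j}2^{-n_j}$ for uniquely determined head counts $k_j$. Since $\binom nk2^{-n}\le(1+n)^{-1/2}$, we have
$$q(U)\le w(U):=\prod_j\big\{(1+\ell_j)^{-1/2}+2^{\ell_j-n_j}\big\}.$$
Expanding the product gives $h:=\mathbb Ew(U)=\sum_{B\subset\{1,\ldots,r\}}h_B$, where
$$h_B=\prod_{j\notin B}(1+\ell_j)^{-1/2}\ \prod_{j\in B}2^{\ell_j}\ \prod_n\Big(1-\tfrac12\sum_{j\in B}p_{nj}\Big).$$
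The last product is at most $\prod_{j\in B}e^{-2\ell_j}$, and $2^\ell e^{-2\ell}\le(1+\ell)^{-1/2}$. This proves the bound on $h$.

To run the trial, draw $B$ with probability $h_B/h$. Then draw the labels independently, after halving the probabilities of the coins in $B$ and renormalizing. The labels have law $\mathbb P(U)w(U)/h$. Accept them with probability $q(U)/w(U)$, and assign the value $v_j$ to a uniform subset of $k_j$ of the coins $j$. A configuration $y$ with the target sum is returned with probability
$$\sum_U\mathbb P(U)\,\mathbb P(y\mid U)/h=\prod_n\nu_n(y_n)\big/h.\qquad∎$$

### B.2 Sampling the pattern

Write $z=\sum_j\alpha_j(z)v_j$ for the coordinates in the greedy basis, and let $q=|\det(v_1,\ldots,v_d)|\le G$. Cramer's rule gives, for $z\in\mathbb R^d$ and $a\in\mathcal A$,
$$|\alpha_j(z)|\le G|z|,\qquad|\alpha_j(a)|\le G,\qquad q\,\alpha_j(a)\in\mathbb Z. \tag{5}$$
The quotient of $\mathcal L$ by $\mathbb Zv_1+\cdots+\mathbb Zv_r$ therefore has at most $G^d$ elements. We list them by repeatedly adding frequent values. Membership in $\mathcal L$ can then be tested in $G^{O(d)}$ operations.

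Let $R_n(i,\sigma)$ be the probability that exactly $i$ of $X_n,\ldots,X_N$ lie outside $\mathcal L$, and that those $i$ values add up to $\sigma$. Then $R_{N+1}$ is the point mass at $(0,0)$, and
$$R_n(i,\sigma)=\mu_n(\mathcal L)\,R_{n+1}(i,\sigma)+\sum_{a\notin\mathcal L}\mu_n(a)\,R_{n+1}(i-1,\sigma-a).$$
For $i\le k$, the table has at most $N(k+1)(2k\Delta+1)^d$ entries, and
$$Z_k=\sum_{\sigma\in b+\mathcal L}R_1(k,\sigma).$$
To sample the pattern, draw $\sigma$ in proportion to the terms of this sum. Then, for $n=1,\ldots,N$, choose a term of the recursion in proportion to its value. The total cost is $(G(k+1))^{O(d)}N$.

## C Proof of Proposition 3.1

We may assume $\mathbb P(\mathcal E)>0$, and we write $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$. The analysis uses a second, lower threshold $t$. Set
$$t=G^{50},\qquad\delta=G^{45},\qquad s=G^{30}.$$
Numerical inequalities below use $G\ge100d$.

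Let $\mathcal M\supset\mathcal L$ be generated by the values of intensity at least $t$. Its span is that of $v_1,\ldots,v_{r'}$, where $r'=\#\{j:\lambda_j\ge t\}$. Let $V$ be the span of $\mathcal L$. The greedy choice of the basis ensures that
$$\alpha_j(a)\neq0\ \Longrightarrow\ \lambda(a)\le\lambda_j. \tag{6}$$

In this appendix, $\omega$ denotes the $\mathcal M$-pattern. The free variables have laws $\nu_n=\mu_n(\cdot\mid\mathcal M)$, and $F$ denotes their sum. By (1), $\mu_n\le\nu_n\le G\mu_n$ on $\mathcal M$.

### C.1 Typical patterns

Consider the $d$ coordinates of $\mathbb E[S\mid\omega]$ and, for each $a$ with $\lambda(a)\ge t$, the statistic
$$\phi_a=\sum_n\mu_n(0)\,\mu_n(a)\,\mathbf 1(X_n\in\mathcal M).$$
Note that $\mathbb E\phi_a\ge\lambda(a)/G^2$. Let $D(\omega)$ be the largest absolute deviation of any of these statistics from its mean under $\mathbb P$.

There are at most $G$ statistics. Each has the form $\sum_nf_n(X_n)$, where $f_n$ is constant on $\mathcal M$ and has oscillation at most $G$. Since $\sum_n\mu_n(\mathcal M^c)\le Gt$, each has variance at most $G^3t$. Bernstein's inequality gives
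$$\mathbb P(D>u)\le2G\exp\{-u^2/(3G^3t)\},\qquad0\le u\le t. \tag{7}$$

**Lemma C.1.** *Fix a pattern with $D(\omega)\le\delta$. Give the free variables independent laws $\nu_n'$ on $\mathcal A\cap\mathcal M$ such that $\sum_n\|\nu_n'-\nu_n\|_{\rm TV}\le t/G^3$. If $z\in\mathcal M$ satisfies $|\alpha_j(z-\mathbb E'F)|\le\sqrt{\lambda_j}/G^2$ for all $j\le r'$, then*
$$\mathbb P'(F=z)\ge G^{-5d}\prod_{j\le r'}\lambda_j^{-1/2}\ge G^{-5d}\,T^{-d/2}/\Lambda.$$

*Proof.* The second inequality holds because $\lambda_j<T$ for $j>r$. The first is trivial if $r'=0$. Otherwise, identify the span of $\mathcal M$ with $\mathbb R^{r'}$ through the coordinates $\alpha_j$. Sums over $n$ run over the free variables.

*Covariance.* If $\lambda(a)\ge t$, then
$$\sum_n\nu_n'(0)\nu_n'(a)\ge\lambda(a)/G^2-\delta-2t/G^3\ge\lambda(a)/G^3. \tag{8}$$
Let $\Sigma$ be the covariance matrix of $F$. The covariance of $\nu_n'$ dominates $\sum_{a\ne0}\nu_n'(0)\nu_n'(a)\,aa^{\mathsf T}$, so
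$$\Sigma\succeq G^{-3}\operatorname{diag}(\lambda_1,\ldots,\lambda_{r'}).$$
In particular, $(z-\mathbb E'F)^{\mathsf T}\Sigma^{-1}(z-\mathbb E'F)\le1$. By (5) and (6),
$$\Sigma_{jj}\le G^2\sum_n\nu_n'(\alpha_j\ne0)\le G^2(G^2\lambda_j+t/G^3)\le G^5\lambda_j.$$
Hadamard's inequality then gives
$$I:=\int_{\mathbb R^{r'}}e^{-\xi^{\mathsf T}\Sigma\xi/2}\,d\xi\ge G^{-3d}\prod_{j\le r'}\lambda_j^{-1/2}.$$

*Inversion.* By (5), $\mathbb Z^{r'}\subset\mathcal M\subset q^{-1}\mathbb Z^{r'}$, so the index $\iota=[\mathcal M:\mathbb Z^{r'}]$ is at most $G^d$. Let $\mathcal M^*\subset\mathbb Z^{r'}$ be the dual lattice, and let $\mathbb T=\mathbb R^{r'}/2\pi\mathcal M^*$. If $\varphi$ is the characteristic function of $F$, then
$$\mathbb P'(F=z)=\frac1{(2\pi)^{r'}\iota}\int_{\mathbb T}\varphi(\xi)e^{-i\xi\cdot z}\,d\xi.$$
The characteristic function of $\nu_n'$ has squared modulus at most $1-2\sum_{a\ne0}\nu_n'(0)\nu_n'(a)(1-\cos\xi\cdot a)$. Hence (8) implies
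$$|\varphi(\xi)|\le\exp\Big\{-G^{-3}\sum_{a:\lambda(a)\ge t}\lambda(a)(1-\cos\xi\cdot a)\Big\}. \tag{9}$$

*Near the origin.* The cube $\mathcal C=[-G^{-4},G^{-4}]^{r'}$ embeds in $\mathbb T$. On it, $|\xi\cdot a|\le G^{-2}$ for all $a\in\mathcal A\cap\mathcal M$. The centered summands of $\xi\cdot F$ are thus bounded by $\eta=2G^{-2}$. Taylor expansion of each factor gives, with $\sigma^2=\xi^{\mathsf T}\Sigma\xi$,
$$\varphi(\xi)e^{-i\xi\cdot\mathbb E'F}=\exp(-\sigma^2/2+R),\qquad|R|\le\eta\sigma^2.$$
Dropping $R$ changes the integral over $\mathcal C$ by at most
$$\int e^{-\sigma^2/2}\big(e^{\eta\sigma^2}-1\big)\,d\xi=\big\{(1-2\eta)^{-r'/2}-1\big\}I\le I/10.$$
Outside $\mathcal C$ we have $\sigma^2\ge t/G^{11}$. Extending the Gaussian integral to $\mathbb R^{r'}$ therefore changes it by at most $e^{-t/(4G^{11})}2^{d/2}I\le I/10$. The full Gaussian integral, including the factor $e^{-i\xi\cdot(z-\mathbb E'F)}$, is at least $e^{-1/2}I$. So $\mathcal C$ contributes at least $0.4\,I$.

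*Away from the origin.* Suppose that $\xi\cdot a$ is within $G^{-4}$ of $2\pi\mathbb Z$ for every $a$ with $\lambda(a)\ge t$. Taking $a=v_j$ shows that $\xi=2\pi k+\zeta$, with $k\in\mathbb Z^{r'}$ and $\zeta\in\mathcal C$. For each such $a$, the number $k\cdot a\in q^{-1}\mathbb Z$ is then within $G^{-2}<1/q$ of an integer, so it is an integer. Thus $k\in\mathcal M^*$, and $\xi$ belongs to $\mathcal C$ as a point of $\mathbb T$.

Now $1-\cos u\ge u^2/5$ on $[-\pi,\pi]$. By (9), it follows that $|\varphi|\le e^{-t/(5G^{11})}$ on $\mathbb T\setminus\mathcal C$. Keeping only the basis vectors in (9) also gives
$$\int_{\mathbb T}|\varphi|^{1/2}\le\iota\prod_{j\le r'}(10\pi G^3/\lambda_j)^{1/2}\le G^{6d}I.$$
Hence $\mathbb T\setminus\mathcal C$ contributes at most $e^{-t/(10G^{11})}G^{6d}I\le I/10$ in modulus. Altogether, $\mathbb P'(F=z)\ge0.3\,I/\{(2\pi)^d\iota\}\ge G^{-2d}I$. ∎

### C.2 Conditioning preserves typicality

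Since $K$ is a sum of independent indicators with mean at most $GT$,
$$\mathbb Ee^{uK}\le\exp\{GT(e^u-1)\},\qquad u\ge0. \tag{10}$$

**Lemma C.2.** *The event $\mathcal B=\{\operatorname{dist}(S-b,\mathcal L)\le G^{28},\ K\le3GT\}$ has probability at least $T^{-d}$.*

*Proof.* By (7), $D(\omega)\le G^{27}$ with probability at least $1/2$. Fix such a pattern. Consider the integer combinations $z$ of $v_1,\ldots,v_{r'}$ for which $|\alpha_j(z-\mathbb E[F\mid\omega])|$ is at most $\sqrt{\lambda_j}/G^2$ when $j\le r$, and at most $1$ when $r<j\le r'$.

There are at least $G^{-2d}\Lambda$ such points. By Lemma C.1, $F$ equals one of them with conditional probability at least $G^{-7d}T^{-d/2}\ge4T^{-d}$. In that case, $S-\mathbb E[S\mid\omega]$ is within $\sum_j|v_j|\le G$ of $\mathcal L$. Also $|\mathbb E[S\mid\omega]-b|\le\sqrt d\,G^{27}+G$.

The first condition in $\mathcal B$ therefore holds with probability at least $2T^{-d}$. By (10), the second fails with probability at most $e^{-GT}\le T^{-d}$. ∎

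We use the Steinitz lemma in the following form (Grinberg and Sevast'yanov, 1980). If vectors in $\mathbb R^d$ have supremum norm at most $\Delta$ and add up to zero, they can be ordered so that all partial sums have supremum norm at most $d\Delta$.

**Lemma C.3.** *Let $a_1,\ldots,a_N\in\mathcal A$ satisfy $\operatorname{dist}(\sum_na_n,\mathcal L)\le G^{28}$. There is a set $J$ of at most $s$ indices such that $\sum_{n\notin J}a_n\in\mathcal L$, and $a_n\notin\mathcal L$ for all $n\in J$.*

*Proof.* Take $J$ minimal under inclusion subject to $\sum_{n\notin J}a_n\in\mathcal L$. No nonempty subset of $J$ then has its sum in $\mathcal L$.

Complete $(a_n)_{n\in J}$ to a family with sum zero, by adding elements of $\mathcal A\cap\mathcal L$ and at most $G^{28}$ correction vectors from $\{-1,0,1\}^d$. Order this family by the Steinitz lemma. The partial sums take at most $(2d\Delta+1)^d\le G$ values.

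The correction vectors split the sequence into at most $G^{28}+1$ runs. If a run contained more than $G$ terms from $J$, two of them would end at the same partial sum. The terms from $J$ in the intervening segment would then form a nonempty set with sum in $\mathcal L$, which is impossible. Hence $|J|\le G(G^{28}+1)\le s$. ∎

**Lemma C.4.** *Let $A$ be a subset of the support of $\mu$. Let $A^+$ consist of the configurations in that support within Hamming distance $s$ of $A$. Then*
$$\mathbb Q(A)\le\exp(G^{32})\,\mathbb P(A^+)^{1/2}.$$

*Proof.* Take $x\in A\cap\mathcal E$ and $x'\in\mathcal B$, both in the support. Apply Lemma C.3 to $a_n=x_n-x_n'$, fixing one choice of $J$. Exchange the coordinates outside $J$:
$$y=(x_J,x'_{J^c}),\qquad y'=(x'_J,x_{J^c}).$$
Then $y\in\mathcal E$, $y'\in A^+$ and $K(y)\le3GT+s$. Moreover, $\mu(y)\mu(y')=\mu(x)\mu(x')$.

The triple $(y,y',J)$ determines $(x,x')$. For $n\in J$, at least one of $y_n$ and $y_n'$ lies outside $\mathcal L$. Given $(y,y')$, there are thus at most $(4GT+K(y'))^s$ possibilities for $J$. Summing over pairs gives
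$$\mathbb P(A\cap\mathcal E)\,\mathbb P(\mathcal B)\le\mathbb P(\mathcal E)\ \mathbb E\big[\mathbf 1_{A^+}(4GT+K)^s\big].$$
By (10),
$$\mathbb E(4GT+K)^{2s}\le(4GT)^{2s}\,\mathbb Ee^{sK/(2GT)}\le(4GT)^{2s}e^s.$$
The Cauchy–Schwarz inequality and Lemma C.2 now yield $\mathbb Q(A)\le T^d(7GT)^s\,\mathbb P(A^+)^{1/2}$. Finally, $T^d(7GT)^s\le T^{3s}\le\exp(G^{32})$. ∎

Changing $s$ coordinates changes $K$ by at most $s$. For $k\ge10GT$, Lemma C.4 and (10) therefore give
$$\mathbb Q(K\ge k)\le\exp\{G^{32}+(s-k+2GT)/2\}\le e^{-k/4},$$
which is (3). Changing $s$ coordinates also changes $D$ by at most $Gs\le\delta/2$. So (7) gives
$$\mathbb Q(D>\delta)\le\sqrt{2G}\,\exp(G^{32}-G^{37}/24)\le1/2. \tag{11}$$

### C.3 Recentering the free variables

Fix a pattern with $D(\omega)\le\delta$ and $\mathbb P(\mathcal E\mid\omega)>0$. Expectations involving $F$ are now conditional on this pattern. Let $z$ be $b$ minus the sum of the recorded values. Then $\mathcal E$ is the event $F-z\in\mathcal L$, and $S=b$ is the event $F=z$. Since the former is possible, $z\in\mathcal M$. Also $|\mathbb EF-z|\le\sqrt d\,\delta+G$.

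For $\theta\in V^\perp$,
$$\Psi(\theta):=\log\mathbb Ee^{\theta\cdot(F-z)}\ge\log\mathbb P(\mathcal E\mid\omega). \tag{12}$$
Thus $\Psi(\theta)+|\theta|$ has a minimizer $\theta$ in $V^\perp$. The optimality condition gives $\operatorname{dist}(\mathbb E_\theta F-z,V)\le1$, and so $\operatorname{dist}(\mathbb E_\theta F-\mathbb EF,V)\le G\delta$. By Lemma A.1,
$$\sum_n\|\nu_n^\theta-\nu_n\|_{\rm TV}\le G^2\delta=t/G^3,\qquad|\mathbb E_\theta F-\mathbb EF|\le G^3\delta.$$
In particular, $|\mathbb E_\theta F-z|\le G^{49}$. We check the remaining hypothesis of Lemma C.1 using (5).

- For $j\le r$, we have $|\alpha_j(z-\mathbb E_\theta F)|\le G^{50}\le\sqrt T/G^2$.
- For $r<j\le r'$, the functional $\alpha_j$ vanishes on $V$. Hence $|\alpha_j(z-\mathbb E_\theta F)|\le G\le\sqrt t/G^2$.

The lemma applies to the tilted laws. Together with (12), it gives
$$\mathbb P(S=b\mid\omega)=e^{\Psi(\theta)}\,\mathbb P_\theta(F=z)\ge2T^{-d}\,\mathbb P(\mathcal E\mid\omega)/\Lambda.$$
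Multiplying by $\mathbb P(\omega)$, summing over these patterns and using (11) proves (2). ∎

## D Proofs of the results on cost

### D.1 Proof of Theorem 1

Apply Proposition 2.1 and normalize the instance. Computing the intensities, the basis and $Z_*$ costs $G^{O(d)}N$. By (3),
$$\mathbb P(\mathcal E)/2\le Z_*\le\mathbb P(\mathcal E).$$
Combined with (2) and $Z\le\mathbb P(\mathcal E)$, this shows that $Z>0$ exactly when $Z_*>0$. Assume that this holds.

*Step 3 is well defined.* Given an $\mathcal L$-pattern with $K=k$, each free variable satisfies $\min\{\nu_n(0),\nu_n(v_j)\}\ge\mu_n(v_j)$, by (1). Therefore
$$1+\ell_j\ge1+\frac{(\lambda_j-k)_+}{4d}\ge\frac{\lambda_j}{4d(1+k)},$$
and $h(\omega)\le(16d)^{d/2}(1+k)^d/\Lambda$. We also have $Z_k\le2Z_*\,\mathbb Q(K=k)$ and $1/g_k\le K_04^{k/K_0}$. Next,
$$(1+k)^d\,4^{k/K_0}\,\mathbb Q(K=k)\le4(1+K_0)^d.$$
This is immediate for $k\le K_0$. For $k>K_0$, it follows from (3) and $1+k\le(1+K_0)e^{k/K_0}$. Hence
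$$Z_kh(\omega)/g_k\le8K_0(1+K_0)^d(16d)^{d/2}Z_*/\Lambda\le M.$$

*Exactness.* Let $x$ have sum $b$, pattern $\omega$ and $K(x)=k$. The trial returns $x$ with probability
$$g_k\cdot\frac{\mathbb P(\omega)}{Z_k}\cdot\frac{Z_kh(\omega)}{Mg_k}\cdot\frac{\mathbb P(x\mid\omega)}{h(\omega)}=\frac{\mu(x)}M.$$
It is thus a trial with constant $M$, and in particular $Z\le M$. By (2), $M\le T^{4d}Z$.

*Cost.* For every integer $p\ge1$, $\sum_kg_k(k+1)^p\le p!\,K_0^p$. One trial therefore has expected cost $G^{O(d)}N$. By Wald's identity, repeating trials until the first success multiplies this by $M/Z\le T^{4d}$.

Run $\lceil T^{4d}/\epsilon^2\rceil$ trials and multiply the frequency of successes by $M$. The result is unbiased for $Z$, with variance at most $\epsilon^2Z^2$. The tilting factor converts both $M$ and this estimator back to the original instance. Since $G^{O(d)}=(2d\Delta)^{O(d^2)}$, all three claims follow. ∎

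### D.2 Proof of Proposition 3.2

An instance of partitioned subgraph isomorphism consists of a graph $H$ with $d$ edges and no isolated vertices, and a host graph on $\{1,\ldots,n\}$. The host vertices are divided into classes $V_u$, indexed by the vertices of $H$. One must choose a vertex in each class so that every edge of $H$ is realized. Under the exponential time hypothesis, this cannot be decided in time $f(H)\,n^{o(d/\log d)}$ (Marx, 2010).

Put $\sigma(v)=v+3nv^2$ and $D=8n^3+1$. The sum $\sigma(v)+\sigma(w)$ determines $v+w$ and $v^2+w^2$, and hence the pair $\{v,w\}$. For each vertex $u$ and each edge $e=uu'$ of $H$, define
$$f_u(z)=\sum_{v\in V_u}z^{\sigma(v)},\qquad f_e(z)=\sum_{v\in V_u,\ w\in V_{u'},\ v\sim w}z^{D-\sigma(v)-\sigma(w)}.$$
Introduce one variable $z_e$ for each edge of $H$. The number of solutions is the coefficient of $\prod_ez_e^D$ in
$$\prod_uf_u\Big(\prod_{e\ni u}z_e\Big)\ \prod_ef_e(z_e). \tag{13}$$
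There are at most $3d$ factors. Each underlying polynomial $f$ has degree less than $D$ and coefficients in $\{0,1\}$.

Let $P(z)=(2D+1)^D\prod_{j=1}^D(z+2j)$. At the points $-1,-3,\ldots,-(2D+1)$, the values of $P$ alternate in sign and exceed those of $f$ in modulus. So $P$ and $P+f$ each have $D$ distinct negative roots. Each is a positive multiple of the generating function of a sum of $D$ independent Bernoulli variables.

Substitute $f=(P+f)-P$ in every factor of (13), and expand. The number of solutions becomes a linear combination of at most $8^d$ probabilities $\mathbb P(S=(D,\ldots,D))$. Each involves at most $3dD$ independent two-valued vectors in $\{0,1\}^d$.

This combination is a polynomial in the roots. On a unit neighborhood of the roots, its derivatives are bounded by $\exp\{(dD)^{O(1)}\}$. Replacing the roots by rational approximations with $(dD)^{O(1)}$ bits thus changes its value by less than $1/2$, and rounding recovers the number of solutions. Each of the resulting inputs has length $(dn)^{O(1)}$. An algorithm as in the statement would therefore contradict the lower bound of Marx. ∎
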